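# Coarse models and multigrid complexity for sparse SDP relaxations of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multigrid methods for semidefinite programs (SDPs) with $n$ blocks of bounded size whose variables interact along a graph of bounded treewidth. This class contains the sparse moment relaxations of fixed order with bounded cliques and the running intersection property. For every $\delta>0$ we construct a deterministic multigrid method that solves any feasible problem in the class, with normalized data and variables in the unit box, to residual and objective error $\epsilon$. It uses $O(n^{1+\delta}\log(2/\epsilon))$ real arithmetic operations and parallel time $O(n^{\delta}\log(2/\epsilon))$, whereas the known bounds for interior point methods involve order $\sqrt n$ consecutive iterations. Strict feasibility, nondegeneracy, and similarity between neighboring blocks are not required. The main tool is a coarsening theorem for arbitrary convex cones coupled along a tree. We also show that, under the strong exponential time hypothesis, high accuracy cannot be reached in time $n^{1-\delta}$ even for translation invariant polynomial chains. The constants in the upper bound are very large, and the results concern asymptotic complexity only.

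**Key words.** multigrid, semidefinite programming, sparse polynomial optimization, treewidth, parallel complexity

**AMS subject classifications.** 65N55, 68W10, 90C22, 90C26, 90C60

## 1. Introduction

Sparse moment relaxations [12, 21] replace a polynomial optimization problem (POP) by an SDP with many small blocks. When the POP comes from a discretization, refining the grid increases the number of blocks but not their size. Campos and Parpas [4] proposed to solve such relaxations by multigrid. Their model problem includes the chains

$$
\min_{x\in\mathbb R^n}\ f_1(x_1,\dots,x_p)+\sum_{k=2}^{n-p+1}f_0(x_k,\dots,x_{k+p-1}).\tag{1}
$$

They prolongate a coarse primal-dual solution and use it to start the interior point method (IPM) of [14]. The prolongated point is accurate if certain neighboring blocks of the coarse solution nearly agree. Even then, only the logarithmic factor in the $O(\sqrt n\log(1/\epsilon))$ iteration bound improves. They leave the construction of full multigrid cycles for future work.

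For linear systems, the appeal of multigrid is that a cycle costs about one pass over the grid, runs in parallel, and reduces the error by a factor independent of the grid. We ask whether sparse SDP relaxations admit such a cycle. Our contributions are as follows.

1. We construct a multigrid iteration that halves a bound on the optimality gap using $O(n^{1+\delta})$ operations and parallel time $O(n^\delta)$ (Theorem 2 and Corollary 3). The block size and treewidth must be fixed and the variables bounded. The blocks may be nonpolyhedral, and the clique tree may branch arbitrarily.
2. We prove a coarsening theorem for convex cones of fixed dimension coupled along a tree (Theorem 11). It rests on a covering theorem for nested families of nonnegative matrices of low rank (Theorem 5).
3. We show that the exponent of $n$ in the work cannot go below one for problem (1), although its description has only $O(1)$ coefficients (Theorem 17). This lower bound is in the Turing model and assumes the strong exponential time hypothesis.

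The difficulty is the accumulation of errors. If $M$ convex sets are each approximated to relative accuracy $\eta$, their composition can have error $M\eta$. Taking $\eta\approx1/M$ requires polytopes with polynomially many vertices, with an exponent that grows with the dimension. We show that $M^{\delta}$ well-chosen points per set suffice, for suitable large $M$. These points can be found from the coarse model of the previous cycle.

The closest earlier results concern IPMs. For bounded treewidth, Zhang and Lavaei [22] obtain $O(n^{1.5}\log(1/\epsilon))$ operations. Gu and Song [7], building on [5], obtain nearly linear work, which is less than ours. For chains, Huang et al. [9] carry out each Newton solve in parallel time $O(\log n)$, but do not claim an iteration count independent of $n$. The iteration bounds in [7, 22] are of order $\sqrt n$, as is that of the barrier in [18] on this class. Multigrid barrier methods [13] and overlapping decompositions [16] can do better under regularity or decay assumptions, which we do not make.

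Several ingredients of the proofs are borrowed. We compare points of a cone as in Thompson's metric [20], and we use bases of maximal volume as in [2]. Our use of total correlation is close in spirit to [1]. Lemma 6 is an elementary form of the finite Assouad–Nagata dimension of Lie groups [8]. The lower bound uses piecewise affine simulation of Turing machines [11, 17] and is a convex counterpart of translation invariant hardness results such as [6].

Section 2 fixes notation, and section 3 states the main theorem and builds the hierarchy. Section 4 proves the covering theorem. Section 5 constructs the coarse models and the cycle. Section 6 proves the lower bound.

## 2. Notation and preliminaries

A *cone* is a closed convex cone $C\subset\mathbb R^r$ whose first coordinate $\tau$ is positive on $C\setminus\{0\}$. Its slices $\{\tau=\text{const}\}$ are compact. We write $u\preceq e$ if $e-u\in C$, and $[a,e]=\{u:a\preceq u\preceq e\}$. For symmetric matrices, $\preceq$ is the semidefinite order.

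A matrix may have infinite index sets $V,X$. Its rank is the dimension of the span of its rows. A *rectangle* is a set $V'\times X'\subset V\times X$. Logarithms written $\log$ are binary, and $H$ and $\mathrm I$ denote entropy and mutual information. We use Auerbach's lemma: every finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

Except in section 6, we count real arithmetic operations, square roots, and comparisons on a parallel random access machine. *Work* is their total number, and *depth* is the parallel time.

**Lemma 1.** *Let $U\subset C$ be nonempty, compact, and convex, with $\tau$ constant and positive on $U$. There is a point $c\in U$, called a center, such that $u\preceq rc$ for all $u\in U$.*

*Proof.* Choose a basis $p_1,\dots,p_q\in U$ of the span of $U$ with maximal absolute determinant. By Cramer's rule, each $u\in U$ has coordinates in $[-1,1]$. Thus $u\preceq\sum_ip_i$, and we take $c=q^{-1}\sum_ip_i$. ∎

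If $U$ is a polytope, the $p_i$ can be chosen among its vertices.

## 3. Sparse POP relaxations

Consider the SDP

$$
\min_{\|y\|_\infty\le1}\ \sum_{k=1}^nb_k^\top y_{\Psi_k}\quad\text{s.t.}\quad F_k(y_{\Psi_k})\succeq0,\quad k=1,\dots,n.\tag{2}
$$

Here $F_k$ is an affine symmetric matrix function of the variables indexed by $\Psi_k$, and every variable belongs to some $\Psi_k$. The graph of (2) joins two variables if they share a block. We normalize the data so that $\sum_k\|b_k\|_1\le1$ and each $F_k$ has spectral norm at most one on the box.

**Theorem 2.** *Fix integers $t,g$ and a number $\delta>0$. Suppose that (2) is feasible and normalized, its graph has treewidth at most $t$, and its blocks have order at most $g$. For $0<\epsilon\le1$, a deterministic algorithm computes $y$ with $\|y\|_\infty\le1$ and $F_k(y_{\Psi_k})\succeq-\epsilon I$ for all $k$, whose objective value exceeds the optimum by at most $\epsilon$. Its work is $O(n^{1+\delta}\log(2/\epsilon))$ and its depth is $O(n^\delta\log(2/\epsilon))$. The constants depend only on $t,g,\delta$.*

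For a POP with cliques $\Phi_1,\dots,\Phi_n$, write the moment matrices of order $w$ as $M_l(y)=G_{l,0}+\sum_{\alpha\ne0}G_{l,\alpha}y_\alpha$. The sparse relaxation and its dual are

$$
\min\Big\{\sum_{\alpha\ne0}b_\alpha y_\alpha:M_l(y)\succeq0\Big\},\qquad
\max\Big\{-\sum_l\langle G_{l,0},X_l\rangle:\sum_l\langle G_{l,\alpha},X_l\rangle=b_\alpha\ (\alpha\neq0),\ X_l\succeq0\Big\}.\tag{3}
$$

**Corollary 3.** *Fix $p,w,\delta$. Suppose that $|\Phi_l|\le p$ and that a clique tree with the running intersection property is given. Suppose that the two problems in (3) have optimal solutions of equal value, and that a given $R\ge2$ bounds their entries and the $|b_\alpha|$. For $0<\epsilon\le1$, one can compute $y$ and $X_l\succeq0$ with $M_l(y)\succeq-\epsilon I$ and with dual residuals and duality gap at most $\epsilon$. The work is $O(n^{1+\delta}\log(R/\epsilon))$ and the depth is $O(n^\delta\log(R/\epsilon))$.*

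*Proof.* The clique tree is a tree decomposition of bounded width for the moment variables. For the dual, make this tree binary by inserting copies of cliques that carry no matrix. The nodes containing a given monomial form a subtree. Introduce on each edge of this subtree a partial sum of the corresponding equation. Writing each resulting equation as two inequalities gives a problem of bounded treewidth with variables of size $O(nR)$.

Rescale both problems and apply Theorem 2 with $\delta/2$ and accuracy $\epsilon/(nR)^{O(1)}$. Finally, add a small multiple of $I$ to each $X_l$. ∎

We now build the hierarchy for (2). Bodlaender and Hagerup [3] show that, for fixed $w'$, a graph with $n'$ vertices and treewidth at most $w'$ has a rooted binary tree decomposition of width at most $3w'+2$ and depth $O(\log n')$. It can be computed with $O(n')$ work and $O(\log^2n')$ depth.

Apply this to the graph of (2), with one extra vertex for each block, joined to the variables of that block. This graph has treewidth at most $t+1$. Assign each block to a bag containing its vertex and its variables. Each bag receives boundedly many blocks, which we attach as leaves. After making the tree binary, deleting empty branches, and contracting unary nodes, we obtain a binary tree of depth $O(\log n)$ whose leaves are the $n$ blocks. The blocks below a node $J$ share only boundedly many variables with the other blocks.

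Attach to $J$ a vector $z_J=(\tau,\sigma,c_J,y_J)\in\mathbb R^r$, padded with zeros, where $r$ depends only on $t$. Here $y_J$ lists the shared variables, or all the variables of the block if $J$ is a leaf. At each internal node impose these linear relations between the node and the two nodes directly below it:

- the three copies of $\tau$ agree, as do those of $\sigma$;
- all copies of the same variable agree;
- $c_J$ is the sum of the two lower values of $c$.

For a leaf $k$, let $F_k(\tau,y)$ be the homogenization of $F_k$, and put

$$
C_k=\{(\tau,\sigma,c,y):0\le\sigma\le4\tau,\ \|y\|_\infty\le\tau,\ c=b_k^\top y,\ F_k(\tau,y)+\sigma I\succeq0\}.
$$

For any node $J$, let $C_J$ consist of the vectors $z_J$ that extend to the subtree of $J$, satisfying the relations and lying in $C_k$ at each leaf $k$. Such an extension is a *lift* of $z_J$. Lifts play the role of prolongation operators.

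Each $C_J$ is a cone. The vector $s=(1,2,0,0)$ satisfies all the relations, and

$$
u\preceq5\tau(u)s\qquad\text{for all }u\in C_J.\tag{4}
$$

At a leaf, the matrix inequality in (4) follows from $F_k(0)+2I\succeq I$ and $F_k(y)+\sigma I\preceq5I$, and the scalar inequalities are immediate. For other nodes, apply this to a lift.

## 4. Covering nested matrices of low rank

In this section, nodes are words over $[B]=\{1,\dots,B\}$, and leaves are words of length $h$.

**Definition 4.** A *nested family* of rank $r$ and height $h$ consists of matrices $Q_J:V\times X\to[0,1]$ of rank at most $r$, one for each word of length at most $h$, such that $\sum_{c\in[B]}Q_{Jc}\le Q_J$ entrywise for every internal node $J$.

For each fixed entry, the sum over the leaves is at most one. The next theorem shows that this remains nearly true when each leaf knows only a short description of the entry.

**Theorem 5.** *For every $r$ and $\delta>0$, there are a power of two $B$ and arbitrarily large $h$ with the following property, where $M=B^h$. For every nested family of rank $r$ and height $h$, each leaf $k$ has a list $\mathcal R_k$ of at most $M^\delta$ rectangles such that*

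$$
\sum_k\min\Big\{\sup_RQ_k:(v,x)\in R\in\mathcal R_k\Big\}\le M^\delta\qquad\text{for all }(v,x)\in V\times X.
$$

### 4.1. Rounding convex bodies

By a *body* we mean a compact convex set in $\mathbb R^r$ with nonempty interior that is symmetric about zero.

**Lemma 6.** *There is $c=c(r)$ such that, for each $\kappa\ge\max(2,r)$, there is a map $D\mapsto\widehat D$ on bodies with these properties.*

*(a) $D\subset\widehat D\subset\kappa^cD$.*

*(b) For each body $D'$, the bodies $D$ with $D\subset D'\subset\kappa D$ have at most $c$ distinct images.*

*Proof.* Let $\mathbb B$ be the Euclidean unit ball. By John's theorem, $A\mathbb B\subset D\subset\sqrt rA\mathbb B$ for some $A=N\operatorname{diag}(d_i)$, with $N$ unit lower triangular and $d_i>0$.

Put $u=\kappa^2$. Round each $d_i$ down to an integer power $\hat d_i$ of $u$, and let $G=\operatorname{diag}(u^{3i}\hat d_i)$. Integer row operations give $G^{-1}NG=\Gamma F$, where $\Gamma$ and $F$ are unit lower triangular, $\Gamma$ is integral, and $F$ has entries in $[0,1]$. The matrix $(G\Gamma)^{-1}A=FG^{-1}\operatorname{diag}(d_i)$ and its inverse have norms at most $\kappa^{O_r(1)}$. Hence (a) holds for $\widehat D=\kappa^{c'}G\Gamma\mathbb B$ with a suitable $c'=c'(r)$.

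For two bodies as in (b), both $A_1^{-1}A_2$ and its inverse have norms at most $u$. The diagonal entries show that $G$ has at most $3^r$ possible values. If $G$ is the same for both bodies, each entry of $G^{-1}N_1^{-1}N_2G$ below the diagonal has absolute value at most $u\cdot u\cdot u^{-3}\le1$. Therefore

$$\Gamma_1^{-1}\Gamma_2=F_1(G^{-1}N_1^{-1}N_2G)F_2^{-1}$$

is an integer matrix with entries bounded in terms of $r$. This proves (b). ∎

### 4.2. A random version of the theorem

A *marked family* is a nested family together with a finitely supported random variable $\omega=(v,x,(A_J)_J)$. Here $A_J$ is a nonempty subset of $[B]$ for each internal node $J$.

Given $\omega$, descend from the root by choosing the next letter uniformly from $A_J$ at each node $J$. Let $k$ be the leaf reached, let $A=(A_1,\dots,A_h)$ be the sets encountered, and let $L=\prod_j|A_j|$.

A *description* is a finite random variable $Z$, jointly distributed with $(\omega,k)$. Given $(k,Z)$, the possible values of $v$ and the possible values of $x$ form a rectangle. Let $\lambda(k,Z)$ be the maximum of $Q_k$ on it. The *distortion* of $Z$ is

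$$\Delta(Z)=\mathbb E\log\max\{1,L\lambda(k,Z)\}.$$

It is at most $h\log B$. We seek descriptions whose distortion and conditional entropy are $O(h)$, with constants independent of $B$.

Fix an integer $m\ge2r\log^2B$, where $B\geq2$, and let $h$ run through the powers of $m$. Cut $A$ into $m$ consecutive segments $A^1,\dots,A^m$ of equal length. Their total correlation is

$$T=\sum_iH(A^i\mid k)-H(A\mid k).$$

All terms $o(h)$ below are uniform over marked families, for fixed $r,B,m$.

**Lemma 7.** *There is $c_1=c_1(r)$ such that, for large $h$, every marked family has a description with $\Delta(Z)\le c_1h$ and $H(Z\mid k)\le mT+o(h)$.*

*Proof.* For $U\subset[m]$, let $A^{-U}$ list the segments outside $U$. Let $L_{-U}$ be the product of the $|A_j|$ in these segments.

*Step 1: a product bound for each $U$.* We construct positive functions $\alpha_U(v)$ and $\beta_U(x)$, depending on $(k,A^{-U})$. They will satisfy $Q_k(v,x)\le\alpha_U(v)\beta_U(x)$ for all rows and columns that are possible given $(k,A^{-U})$, and

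$$
B^{-h}\le\alpha_U\le2^h,\qquad\mathbb E\sqrt{L_{-U}\,\alpha_U(v)\beta_U(x)}\le(4r)^{h/2}.\tag{5}
$$

Start with $\alpha=\beta=1$ at the root. At levels in the segments of $U$, leave them unchanged.

At any other level $j$, condition on the current node $J$ and on the sets outside $U$ seen so far, including $A_j$. The next letter $c$ is then uniform on $A_j$ and independent of $\omega$. Let $\mu$ be the conditional law of $\omega$, reweighted in proportion to $\sqrt{\alpha(v)\beta(x)}$. On the possible rows and columns, put $N_c=Q_{Jc}/(\alpha\beta)$, so that $\sum_cN_c\le1$.

Take an Auerbach basis $(w_i)$ of the row space of $N_c$, in the $L^1$ norm of the $x$-marginal of $\mu$. Define

$$a_c(v)=B^{-1}+\|N_c(v,\cdot)\|_1,\qquad b_c(x)=1+\sum_i|w_i(x)|.$$

Then $N_c\le a_cb_c$, $\mathbb E_\mu b_c\le2r$, and $\sum_c\mathbb E_\mu a_c\le2$. Two applications of the Cauchy–Schwarz inequality give

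$$\frac1{|A_j|}\sum_{c\in A_j}\mathbb E_\mu\sqrt{|A_j|a_cb_c}\le\sqrt{4r}.$$

Replace $(\alpha,\beta)$ by $(\alpha a_c,\beta b_c)$ and continue. Since $B^{-1}\le a_c\le2$, induction gives (5).

*Step 2: convex bodies.* Call an outcome *good* if $L_{-U}\alpha_U\beta_U\le(16r)^h$ for every $U$. By (5), bad outcomes have probability at most $2^{m-h}$. Let $W$ record whether the outcome is good and, if so, the integers $\lfloor\log L\rfloor$ and $\lfloor\log\alpha_U(v)\rfloor$ for all $U$. Then $H(W)=o(h)$. On bad outcomes put $Z=W$. They contribute $o(1)$ to the distortion.

By Auerbach's lemma in the supremum norm, $Q_k(v,x)=\langle p(v),q(x)\rangle$ with $p(v),q(x)\in[-1,1]^r$. For a good outcome, let $D_U$ be the symmetric convex hull of

- the vectors $p(v')$, for all rows $v'$ possible given $(k,W,A^{-U})$, and
- the coordinate vectors multiplied by $B^{-h}$.

These bodies increase with $U$. The values of $\alpha_U$ on the rows in question differ by a factor of at most two. Hence the column $x$ of the outcome satisfies

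$$
|\langle y,q(x)\rangle|\le2(16r)^h/L_{-U}\qquad(y\in D_U).\tag{6}
$$

*Step 3: the description.* Start with $U=\emptyset$. While some $i$ satisfies $D_{U\cup\{i\}}\not\subset2^hD_U$, add the least such $i$ to $U$.

Consider the largest absolute determinant of $r$ points of $D_U$. It lies between $B^{-rh}$ and $r!$. Each addition multiplies it by at least $2^h/r$, because a point outside $2^hD_U$ has a coordinate of at least that size in a maximizing basis. For large $h$, the process therefore stops with $|U|\le2r\log B$. By the choice of $m$,

$$L/L_{-U}\le B^{|U|h/m}\le2^h.$$

Put $Z=(W,U,\widehat{D_U})$, using Lemma 6 with $\kappa=2^h$. If two good outcomes have the same $(k,Z)$, the vector $p(v)$ of the first lies in $2^{ch}$ times the body of the second. By (6), and because $W$ determines $L$ within a factor of two,

$$L\lambda(k,Z)\le4\cdot2^{(c+1)h}(16r)^h.$$

This proves the bound on the distortion.

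*Step 4: entropy.* Write $A^{-i}=A^{-\{i\}}$. Given $(k,W,A^{-i})$ and $U$, the body $D_{U\cup\{i\}}$ is known. The stopping rule and Lemma 6(b) give

$$H(Z\mid k,W,A^{-i})\le m+\log c.$$

Since $Z$ is a function of $(k,W,A)$, the chain rule yields

$$
\begin{aligned}
H(Z\mid k,W)&=\sum_i\mathrm I(Z;A^i\mid k,W,A^{<i})\\
&\le\sum_i\big[H(Z\mid k,W,A^{-i})+\mathrm I(A^i;A^{-i}\mid k)+H(W)\big].
\end{aligned}
$$

By subadditivity, $\mathrm I(A^i;A^{-i}\mid k)\le T$. Thus $H(Z\mid k)\le mT+o(h)$. ∎

Lemma 7 is useful when the segments are nearly independent. When they are not, we describe them one after another. The next proof adds an entropy term to the distortion so that this second case also makes progress.

**Lemma 8.** *For all large powers $h$ of $m$, every marked family has a description with $H(Z\mid k)\le h$ and $\Delta(Z)\le(c_1+2)h$.*

*Proof.* For $\rho>0$, define

$$
d_h(\rho)=\frac1h\sup\Big[\inf_{H(Z\mid k)\le\rho h}\Delta(Z)+\frac1BH(A\mid k)\Big],\qquad d(\rho)=\limsup_hd_h(\rho),
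$$

where the supremum is over marked families of height $h$. Since $H(A\mid k)\le Bh$, the function $d$ is bounded. It is also nonincreasing. Fix $\rho$ and a marked family. We bound the bracket in two cases.

*Case 1: $T\ge(m+1)\rho h$.* We construct $Z=(Z_1,\dots,Z_m)$ segment by segment. Before segment $i$, condition on the current node $J$ and on $Z_{<i}$. Restrict the matrices of the next $h/m$ levels to the possible rows and columns, and divide them by the maximum of $Q_J$ there, with $0/0=0$. This is a marked family of height $h/m$.

Let $Z_i$ be a description of it with conditional entropy at most $\rho h/m$ and distortion within one of the infimum. Generate $Z_i$ from $\omega$, $Z_{<i}$, and the path through segment $i$, using fresh randomness. The law of the remaining descent given $\omega$ is then unchanged.

The maxima multiply, so $\Delta(Z)$ is at most the sum of the expected distortions of the segments. Also, $H(Z\mid k)\le\rho h$. The expected entropy term of segment $i$ is at least $B^{-1}$ times

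$$H(A^i\mid k,Z_{<i})\ge H(A^i\mid k)-\rho h.$$

Summing the definition of $d_{h/m}$ over the segments gives

$$
\Delta(Z)+\frac{H(A\mid k)}B\le h\,d_{h/m}(\rho)+m-\frac{T-m\rho h}B\le h\Big(d_{h/m}(\rho)-\frac\rho B\Big)+m.
$$

*Case 2: $T<(m+1)\rho h$.* For large $h$, the description in Lemma 7 has conditional entropy at most $2m^2\rho h$. Use it with probability $\theta=1/(4m^2)$. Otherwise, use a nearly optimal description of conditional entropy at most $\rho h/4$. Including the coin toss, the conditional entropy is at most $1+3\rho h/4\le\rho h$. The bracket is at most

$$h\big[\theta(c_1+1)+(1-\theta)d_h(\rho/4)\big]+1.$$

Combining the cases and taking upper limits gives

$$d(\rho)\le\max\big\{d(\rho)-\rho/B,\ \theta(c_1+1)+(1-\theta)d(\rho/4)\big\}.$$

The second term must therefore be at least $d(\rho)$. Since $\theta$ does not depend on $\rho$, letting $\rho\to0$ gives $d(0^+)\le c_1+1$. In particular, $d(1)\le c_1+1$. ∎

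### 4.3. Proof of Theorem 5

For each leaf $k$, partition the rows of $Q_k$ into at most $(5M)^r$ cells of diameter at most $1/M$ in the supremum norm. Do the same for the columns. Enlarging a rectangle to a product of unions of cells increases its supremum by at most $2/M$.

Fix an integer $1\le q\le M$. An *object* is a set $S$ of $q$ leaves, together with the cells at these leaves of some pair $(v,x)$. There are at most $(M(5M)^{2r})^q$ objects. Choose a representative pair for each.

We mark each object as follows. Put $\nu=1+\ln B$. At a node with $a>0$ leaves of $S$ below it, order the children by decreasing number of such leaves. By the bound on the harmonic sum, there is $b$ such that each of the first $b$ children has at least $a/(\nu b)$ of them. Let $A_J$ consist of these children, and define $A_J$ arbitrarily at the other nodes. Every descent then ends in $S$ and has $L\ge q/\nu^h$.

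Given any distribution on objects, apply Lemma 8. Put $\Lambda=(2^{4(c_1+2)}\nu)^h$. By Markov's inequality, with probability at least $1/2$ we have both

$$\Pr(Z\mid k)\ge2^{-4h}\quad\text{and}\quad\lambda(k,Z)\le\Lambda/q.$$

At each leaf, at most $2^{4h}$ values of $Z$ have these properties. Take the most probable one and enlarge its rectangle to a union of cells $R_k$, with $R_k=\emptyset$ if there is none. Then $\sup_{R_k}Q_k\le3\Lambda/q$, and $(v,x)\in R_k$ with probability at least $2^{-4h-1}$.

Given the object, each leaf has probability at most $\nu^h/q$. Hence the expected number of $k\in S$ with $(v,x)\in R_k$ is at least $\pi q$, where $\pi=2^{-4h-1}\nu^{-h}$.

There are finitely many objects and finitely many unions of cells. By the minimax theorem, some distribution on tuples $(R_k)$ attains this expectation for every object. At each leaf, independently, draw $N$ rectangles from its marginal distribution. A given object is missed at all its leaves with probability at most $e^{-N\pi q}$. For a suitable $N=O(r\log M/\pi)$, some draw therefore misses no object. Thus every $(v,x)$ is covered at all but fewer than $q$ leaves.

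Let $\mathcal R_k$ be the union of these lists over $q=1,2,4,\dots,M$. The $j$th largest term of the sum in the theorem is at most $6\Lambda/j$, so the sum is at most $6\Lambda(1+\ln M)$. Both this bound and $|\mathcal R_k|$ are at most $(c_2\nu)^h$ for large $h$, where $c_2$ depends only on $r$. It remains to choose $B$ with $c_2\nu\le B^\delta$. ∎

## 5. Lower dimensional models

We return to the tree of section 3. Fix $\gamma>0$, and let $M=2^\ell$ be a large value given by Theorem 5 for rank $r+1$ and exponent $\gamma$.

The *grid nodes* are the leaves and the nodes whose distance from the root is a multiple of $\ell$. From now on, the *children* of a grid node are the nearest grid nodes below it. There are at most $M$ of them.

### 5.1. Analysis for two levels

Fix an internal grid node $I$. Let $\mathcal L$ be the space of tuples $v=(v_J)$, indexed by its children, that satisfy the linear relations up to $I$. Such a tuple determines $z_I$, which we denote by $\partial v$. All its components have the same $\tau$.

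Given cones $P_J$, a *$P$-configuration* is an element of $\mathcal L\cap\prod_JP_J$. Let $\mathcal F_P(e)$ be the compact convex set of $P$-configurations with $\partial v=e$.

**Definition 9.** Finite sets $E_J\subset P_J$ form a *$K$-dictionary* for $P$ at $e$ if the following holds. For every $v\in\mathcal F_P(e)$, there are $w\in\mathcal F_P(e)$ and points

$$\hat v_J\in\operatorname{conv}\{d\in E_J:v_J\preceq d\}\quad\text{with}\quad\hat v_J\preceq Kw_J\quad\text{for all }J.$$

**Definition 10.** A point $d\in P_J$ is *central* for $e$ if $v_J\preceq Md$ for every $v\in\mathcal F_P(e)$, and $d\preceq Mv_J$ for some $v\in\mathcal F_P(e)$.

**Theorem 11.** *Let the $P_J$ be arbitrary cones, and suppose that $e\ne0$ and $\mathcal F_P(e)\ne\emptyset$. There is a $3rM^\gamma$-dictionary for $P$ at $e$ that consists of central points and has $|E_J|\le M^\gamma$. If the $P_J$ are given by boundedly many generators, it can be computed in a bounded number of operations.*

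*Proof.* Put $V=\mathcal F_P(e)$. Consider tuples $x=(x_J)$ of linear functionals, with $x_J\ge0$ on $P_J$, for which $\sum_Jx_J(v_J)$ is constant on the affine space $\{v\in\mathcal L:\partial v=e\}$. Call this constant $\mu(x)$, and let $X$ be the set of such tuples with $\mu(x)\le1$.

For a node $J'$ between $I$ and its children, define

$$Q_{J'}(v,x)=\sum_{J\text{ at or below }J'}x_J(v_J).$$

Suppose that two points of the affine space induce the same $z_{J'}$. Exchanging their components below $J'$ keeps them in the affine space, so they have the same value of $Q_{J'}(\cdot,x)$. Thus $Q_{J'}(\cdot,x)$ is an affine function of $z_{J'}$, and $Q_{J'}$ has rank at most $r+1$.

Extend each short branch by passing its matrix to one descendant and zero to the others. Grouping the binary levels then gives a nested family, to which we apply Theorem 5.

For each nonempty rectangle $V'\times X'$ in the list of a child $J$, let $c_{V'}$ be a center of the closed convex hull of $\{v_J:v\in V'\}$. Define $c_V$ in the same way, and put

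$$d=rc_{V'}+(r/M)c_V$$

into $E_J$. This point is central, and $v_J\preceq d$ for $v\in V'$. For $x\in X'$,

$$x_J(d)\le r\sup_{V'\times X'}Q_J+r/M.$$

Fix $v\in V$ and let $Y_J=\operatorname{conv}\{d\in E_J:v_J\preceq d\}$. These sets are nonempty. With $K_0=r(M^\gamma+1)$, Theorem 5 and homogeneity give

$$
\sum_J\min_{Y_J}x_J\le K_0\,\mu(x)\tag{7}
$$

for all tuples $x$ as above.

We claim that the affine space $\{w\in\mathcal L:\partial w=K_0e\}$ meets $\prod_J(Y_J+P_J)$. These closed convex sets have no common nonzero recession direction, because directions of the first have $\tau=0$. If they were disjoint, they could be strongly separated [15, Corollary 11.4.1]. The separating functional would be nonnegative on each $P_J$ and constant on the affine space, and it would violate (7). So the $E_J$ form a $K_0$-dictionary.

For the computation, enumerate the vertices $v^1,\dots,v^q$ of $V$. Every $d$ above has the form $\sum_ia_iv^i_J$ with $a_i\ge0$ and $\sum_ia_i\le2r$. Round the $a_i$ up to multiples of $1/q$. This adds at most the $J$th component of the average vertex. The result is a $(K_0+1)$-dictionary of central points, taken from a bounded list of candidates.

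Whether a candidate satisfies Definitions 9 and 10 is a first-order statement of bounded size over the reals. By quantifier elimination [19], it is decided by boundedly many arithmetic operations and comparisons. We test all candidates. ∎

The next lemma explains why dictionaries prevent the accumulation of errors. The required local accuracy depends on $K$ and not directly on the number of children.

**Lemma 12.** *Let $(E_J)$ be a $K$-dictionary for the cones $C_J$ at $e$, and put $\eta=1/(17K)$. Suppose that the cones $P_J\subset C_J$ contain $[0,d]+\eta d$ for all $d\in E_J$, with intervals taken in $C_J$. Then*

$$
\begin{gathered}
\text{for each }C\text{-configuration }v\text{ with }\partial v\preceq e,\text{ there is }w\in\mathcal F_C(e/16)\\
\text{such that }v+w\text{ is a }P\text{-configuration.}
\end{gathered}\tag{8}
$$

*Proof.* Add to $v$ a configuration in $\mathcal F_C(e-\partial v)$ to obtain $v^0\in\mathcal F_C(e)$. Repeated use of Definition 9 gives $v^i\in\mathcal F_C(e)$ and points $\hat v^i_J\preceq Kv^{i+1}_J$. By convexity, $u+\eta\hat v^i_J\in P_J$ for every $u\in[0,v^i_J]$.

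Put $w=\sum_{i\ge1}17^{-i}v^i\in\mathcal F_C(e/16)$. Then

$$
v+w=(v+\eta\hat v^0)+\sum_{i\ge1}17^{-i}\big[(v^i-\hat v^{i-1}/K)+\eta\hat v^i\big].
$$

Every term lies in the closed cone $\prod_JP_J$. ∎

### 5.2. Local refinement

**Definition 13.** A *splitting* of $e\in C\setminus\{0\}$ is a set $\mathrm{Sp}(e)\subset[e/32,2e]$ of at most $65^r$ points with the following property. For each $u\in[0,e]$, some $e'\in\mathrm{Sp}(e)$ satisfies $u\preceq e'\preceq u+e/4$.

**Lemma 14.** *Let $P\subset C$ be a cone containing $[0,e]+e/16$. Suppose either that $P$ is given by boundedly many generators, or that $P=C$ is a leaf cone whose inequalities are strict at $e$. Then a splitting of $e$ in $C$ that is contained in $P$ can be computed in a bounded number of operations.*

*Proof.* Use the norm whose unit ball is the interval $[-e,e]$ of $P$, on the span of that interval. We can compute a basis in which this norm is within bounded factors of the supremum norm. In the first case, take vertices of the ball with maximal determinant. In the second, write the inequalities as $G(u)\succeq0$ and orthonormalize for the form $\operatorname{tr}((G(e)^{-1}G(u))^2)$.

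Form a grid that approximates the ball of radius two within $1/64$. Keep the points in the $P$-interval $[e/32,2e]$, and select a maximal $1/16$-separated subset. By comparison of volumes, it has at most $65^r$ points.

If $u$ lies in the $C$-interval $[0,e]$, then $u+e/8$ lies in the $P$-interval $[e/16,5e/4]$. It is therefore within $1/64+1/16<1/8$ of a selected point $e'$. This gives $u\preceq e'\preceq u+e/4$. ∎

**Lemma 15.** *Let $d\in C\setminus\{0\}$, $0<\eta\le1$, and $j=\lceil\log_4(1/\eta)\rceil$. Define $Y_0=\{2d\}$ and $Y_{i+1}=\bigcup_{e\in Y_i}\mathrm{Sp}(e)$. Then the cone generated by $Y_{j+1}$ contains $[0,d]+\eta d$.*

*Proof.* Put $O=[0,e]$. Since $-O=O-e$, Definition 13 gives $O\subset\mathrm{Sp}(e)-e/4+O/4$. Canceling $O/4$ by means of support functions shows that $[e/4,e]\subset\operatorname{conv}\mathrm{Sp}(e)$.

Let $p\in[0,d]+\eta d$. Starting from $e^0=2d$, choose $e^{i+1}\in\mathrm{Sp}(e^i)$ with $p\preceq e^{i+1}\preceq p+e^i/4$. Then

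$$p\preceq e^j\preceq\tfrac43p+2\eta d\preceq4p.$$

Hence $p\in[e^j/4,e^j]\subset\operatorname{conv}\mathrm{Sp}(e^j)$. ∎

### 5.3. The multigrid cycle

A *state* of a grid node $I$ at $e\in C_I$ contains a splitting of $e$, with a lift of each of its points. If $I$ is internal, the state also contains

- finitely generated cones $P_J\subset C_J$ satisfying (8), with a lift of each generator, and
- for each child $J$, a state at a point $a_J$ that is central for $e$ with respect to the cones $C_J$.

The cones $P_J$ are the coarse model.

A *cycle* takes a state at $e$ and a point $e'\in[e/2,2e]$, and produces a state at $e'$. Old states are kept. If $2^{-q}a\preceq d\preceq2^qa$, we can *move* a state from $a$ to $d$ in $2q+2$ cycles, along the sequence

$$a,\quad a+2^{-q}d,\quad a+2^{1-q}d,\quad\dots,\quad a+d,\quad\dots,\quad2^{-q}a+d,\quad d.$$

All states will originate at $s$. Every point visited at a leaf therefore satisfies the leaf inequalities strictly, and a cycle at a leaf is an application of Lemma 14. For internal nodes, put $K=6rM^\gamma$ and $\eta=1/(17K)$.

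---

**Algorithm 1.** Cycle at an internal grid node, from $e$ to $e'$.

1. *Coarse solve.* Apply Theorem 11 to the stored cones $P_J$ at $e'$. Multiply all dictionary points by two, and call the resulting sets $E_J$.
2. *Refinement.* Treat the children $J$ in parallel. For each $d\in E_J$, move the state of $J$ from $a_J$ to $d$ and then to $2d$. Compute the sets $Y_i$ of Lemma 15, moving to each point from the point whose splitting contains it.
3. *New coarse model.* Let $P'_J$ be generated by the sets $Y_{j+1}$ for all $d\in E_J$. Keep the state at one point of $E_J$ as the new state of $J$.
4. *Splitting and prolongation.* Apply Lemma 14 at $e'$ to the cone $\partial(\mathcal L\cap\prod_JP'_J)$. Express each resulting point through a $P'$-configuration, and obtain its lift by combining the lifts of the generators.

---

**Lemma 16.** *For large $M$, Algorithm 1 produces a state at $e'$ and uses at most $M^{5r\gamma}$ cycles at each child.*

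*Proof.* Let $v\in\mathcal F_C(e')$. Applying (8) to $v/2$ gives $w\in\mathcal F_C(e/8)$ such that $v+w$ is a $P$-configuration. Moreover,

$$e'-e/8=2\big[(e'/2-e/8)+e/16\big],\qquad e'/2-e/8\in[0,e].$$

So (8) also provides a $P$-configuration over $e'-e/8$. Adding it to $v+w$ shows that $v$ is dominated componentwise by a member of $2\mathcal F_P(e')$.

Consequently, the doubled sets in step 1 form a $K$-dictionary for the true cones $C_J$ at $e'$. Their points are central for these cones as well: each is at most $4r+2\leq M$ times a component of a member of $\mathcal F_P(e')$, and the other inequality follows from the domination.

Lemmas 15 and 12 give (8) for the cones $P'_J$ at $e'$. In particular, the cone in step 4 contains $[0,e']+e'/16$, as Lemma 14 requires.

It remains to count the cycles. Each member of $\mathcal F_C(e)$ is dominated by twice a member of $\mathcal F_C(e')$, and conversely. Centrality therefore gives $a_J\preceq2M^2d$ and $d\preceq2M^2a_J$. The move to $2d$ takes $O(\log M)$ cycles, and each subsequent move takes $O(1)$. The total for one child is

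$$O\big(M^\gamma(\log M+65^{rj})\big),\qquad j=\lceil\log_4(17K)\rceil.$$

Since $\log_465<3.1$, this is at most $M^{5r\gamma}$ for large $M$. ∎

### 5.4. Proof of Theorem 2

*Cost of a cycle.* The number $M$ is a constant, and all stored cones have boundedly many generators. Apart from recursive calls, a cycle performs a bounded computation and forms boundedly many combinations of lifts. This takes depth $O(\log n)$ and work proportional to the number of leaves below the node.

There are at most $c_0\log n/\log M+1$ grid levels below the root, where $c_0$ depends only on $t$. By Lemma 16, one cycle at the root causes $O(n^{5rc_0\gamma})$ cycles at any given node. Different children work in parallel. With $\gamma=\delta/(10rc_0)$, a root cycle has work $O(n^{1+\delta})$ and depth $O(n^\delta)$.

*Initialization.* By (4), the sets $E_J=\{5s\}$ form a $K$-dictionary of central points at $s$. Steps 2–4 therefore construct states at $s$ from the leaves upward, within the same bounds.

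*Outer iteration.* At the root, $z=(\tau,\sigma,c)$. Let $u^*$ minimize $\phi(z)=c+4\sigma/\epsilon$ on the slice $\tau=1$ of the root cone. Define

$$\operatorname{gap}(z)=\phi(z)-\phi(u^*)\tau(z),$$

which is nonnegative on that cone. We maintain a number $G$ and a state at a point $e$ such that

$$u^*\preceq e,\qquad\tau(e)\le6,\qquad\operatorname{gap}(e)\le G.$$

By (4), these conditions hold for $e=5s$ and $G=10+80/\epsilon$.

Apply Lemma 15 with $d=e$ and $\eta=1/24$. This gives a polyhedral cone $P$ after $O(1)$ root cycles. Let $U$ be the set of points of $P\cap\{\tau=1\}$ whose value of $\phi$ is within $G/24$ of the minimum on that slice. The point

$$p^\circ=\frac{u^*+e/24}{1+\tau(e)/24}\in P$$

has gap at most $G/24$. Hence $p^\circ\in U$, and every point of $U$ has gap at most $G/12$.

Let $\bar z$ be a center of the polytope $U\subset\mathbb R^3$, and put $e'=6\bar z$. Then

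$$e'\succeq2p^\circ\succeq u^*+e/24,\qquad\tau(e')=6,\qquad\operatorname{gap}(e')\le G/2.$$

Every generator of $P$ lies between two constant multiples of $e$, and $\tau(e)\ge1$. Thus $e'\preceq O(1)e$, and $O(1)$ further cycles move the state to $e'$. The conditions now hold with $G/2$.

After $O(\log(2/\epsilon))$ iterations, $\operatorname{gap}(\bar z)\le\epsilon$. A lift of $\bar z$ gives $y$ in the box with objective value $c$ and $F_k(y_{\Psi_k})\succeq-\sigma I$. Since (2) is feasible,

$$c+4\sigma/\epsilon\le\mathrm{opt}+\epsilon.$$

Both $|c|$ and $|\mathrm{opt}|$ are at most one. Hence $\sigma\le\epsilon$ and $c\le\mathrm{opt}+\epsilon$. ∎

## 6. A lower bound for problem (1)

For general data, linear work is needed just to read the input. Problem (1) has a short description, so one might hope to obtain the value of its relaxation from a much smaller coarse problem. At high accuracy this is unlikely.

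**Theorem 17.** *There is a constant $p$ with the following property. An instance consists of $n$ in binary, a rational $\epsilon>0$, and rational polynomials $f_0,f_1$ of degree eight in $p$ variables. It is promised that the relaxation of (1) of order four, with constant terms included, either has value at least $\epsilon$ or attains the value zero at moments bounded by an absolute constant.*

*Suppose that these cases can be distinguished in time $n^{1-\delta}$ times a polynomial in the input length, for some $0<\delta<1$. Then satisfiability of Boolean circuits with $m$ inputs and size $S\ge m$ can be decided in time $2^{(1-\delta)m}S^{O(1)}$. In particular, the strong exponential time hypothesis [10] fails.*

*Proof.* Throughout, $C$ denotes absolute constants.

*Step 1: a piecewise linear system.* Encode a stack of bits $b_1b_2\dots$ by the number $\sum_j(2b_j+1)4^{-j}$, and a finite control by registers with values $\pm1$. Pushes and pops are affine maps. Emptiness and the top bit are tested by comparison with $1/8$ and $5/8$. A fixed stack machine is thus a piecewise affine map of fixed dimension [11, 17].

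Use a machine that receives an encoded circuit and the number $(i+1/3)2^{-m}$. It extracts the $m$ bits of $i$ by doubling and comparing with $1/2$, evaluates the circuit, and then idles. It changes a flag from $-1$ to $1$ if the output is one. Choose $T=S^{O(1)}$, with $T\ge4$, exceeding its running time by at least two.

Add a vector $a_k$ of registers with linear dynamics. It holds the constant $1$, the encoded circuit, the number $(k/T+1/3)2^{-m}$, and $(\cos k\theta,\sin k\theta)$. Here $\theta$ is the angle of a rational rotation within $2^{-m}T^{-2}$ of $2\pi/T$. For $0\le k\le T2^m$, the number $\cos k\theta-1+2/T^2$ is positive exactly when $T$ divides $k$, and its absolute value is at least $T^{-2}$. When it is positive, restart the machine from $a_k$. The machine is initially idle with flag $-1$.

The full state obeys $\xi_{k+1}=A_\sigma\xi_k$, where $\sigma$ is the sign vector of boundedly many linear forms $l_j^\top\xi_k$. The states and matrices are bounded, and $|l_j^\top\xi_k|\ge\beta$ with $\beta=2^{-m}/(CT^2)$. The flag is raised at some $k<T2^m$ exactly when the circuit is satisfiable.

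*Step 2: an SDP.* Let $e_0$ select the constant coordinate. Introduce matrices $Y_{k,\sigma}\succeq0$ with sum $Y_k$. Impose $Y_0=\xi_0\xi_0^\top$ and, for $k<T2^m$,

$$
Y_{k+1}=\sum_\sigma A_\sigma Y_{k,\sigma}A_\sigma^\top,\qquad\sigma_j\,l_j^\top Y_{k,\sigma}e_0\ge0,\qquad\operatorname{tr}Y_{k,\sigma}\le C\,e_0^\top Y_{k,\sigma}e_0.
$$

Also require $Y_{k,\sigma}=0$ when $\sigma$ indicates a raised flag. Turn the inequalities into equations with nonnegative slacks. If the circuit is unsatisfiable, assigning $\xi_k\xi_k^\top$ to the true sign vector gives a bounded solution.

Conversely, suppose that all equations hold within $\rho$. Put $E_k=\|Y_k-\xi_k\xi_k^\top\|$, and let $E^a_k$ be the error in the block indexed by $a_k$. This block evolves linearly, with bounded powers for $k\le T2^m$. Hence $E^a_k\le C(k+1)\rho$.

Suppose that $\sigma_j$ is the wrong sign. Put $\mu=e_0^\top Y_{k,\sigma}e_0$ and $u=l_j-(l_j^\top\xi_k)e_0$. Since $u^\top\xi_k=0$, we have $u^\top Y_{k,\sigma}u\le CE_k$. The sign constraint and the Cauchy–Schwarz inequality give $\beta\mu\le\rho+\sqrt{C\mu E_k}$. The trace constraint then yields

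$$\|Y_{k,\sigma}\|\le C(E_k+\rho)/\beta^2.$$

It follows that $E_{k+1}\le C(E_k+\rho)/\beta^2$.

For a wrong clock sign, the bound on $\|Y_{k,\sigma}\|$ holds with $E_k^a$ in place of $E_k$. At a restart, all branches with the correct clock sign apply the same map, which depends only on $a_k$. So at a restart, $E_{k+1}\le C(E^a_k+\rho)/\beta^2$. Errors are therefore amplified for at most $T$ consecutive steps, and $E_k\le2^{S^{O(1)}}\rho$ for all $k$.

If the circuit is satisfiable, the matrix of the true sign vector is at some time required to vanish. It is also within $2^{S^{O(1)}}\rho$ of $\xi_k\xi_k^\top$. This forces $\rho\ge\rho_0$, where $\rho_0=2^{-S^{O(1)}}$.

*Step 3: a polynomial chain.* Write each semidefinite matrix, including each scalar slack, as $VV^\top$. Allot $P$ consecutive scalar variables to each time step. Represent each entry of each $V$ as a product of two of them, using distinct positions throughout. For a large enough constant $P$, choose these positions so that their nonzero differences are distinct modulo $P$.

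Take $p=2P$ and $n=P(T2^m+1)$. Let $f_0$ be the sum of the squared residuals of one time step. Let $f_1$ be $f_0$ plus the squared residuals of the initial condition. Both have degree eight.

If the circuit is unsatisfiable, factor the solution of step 2 and put zero at the unused positions. At any shift not divisible by $P$, every product occurring in $f_0$ has a zero factor. The equations in $f_0$ are homogeneous, so all terms of (1) vanish. The relaxation attains zero at bounded moments.

If the circuit is satisfiable, take any feasible moment functional. Applied to each $VV^\top$, it gives a semidefinite matrix. Applied to the square of a residual, it gives at least the square of its value on that residual. Discarding the nonnegative terms at the other shifts, step 2 shows that the objective is at least $\epsilon=\rho_0^2$.

Since $n=2^mS^{O(1)}$ and the input length is $S^{O(1)}$, the theorem follows. ∎

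## 7. Conclusion

For fixed block size and treewidth, feasible sparse SDPs with bounded variables admit a multigrid method whose rate of convergence is independent of the grid and of the conditioning of the solution. Each digit costs almost linear work and parallel time $O(n^\delta)$. The coarse models are polyhedral, and each one is constructed from the previous one. Under the strong exponential time hypothesis, translation invariance does not lower the exponent of the work below one at high accuracy.

The coarsening ratio $M$ comes from a limiting argument, and the coarse solve is an exhaustive search, so the method is not practical in this form. We have also not analyzed rounding errors. The main question left open is whether the dependence on the treewidth can be made polynomial, which would be a first step toward meshes in two and three dimensions.
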